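\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\elim}{\mathit{elim}}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Up}{\overline{U}}
\newcommand{\Um}{\underline{U}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\GEQRT}{\ensuremath{\mathit{GEQRT}}\xspace}
\newcommand{\UNMQR}{\ensuremath{\mathit{UNMQR}}\xspace}
\newcommand{\TTQRT}{\ensuremath{\mathit{TTQRT}}\xspace}
\newcommand{\TTMQR}{\ensuremath{\mathit{TTMQR}}\xspace}
\newcommand{\Greedy}{\textsc{Greedy}\xspace}
\newcommand{\Fib}{\textsc{Fibonacci}\xspace}
\newcommand{\Grasap}{\textsc{Grasap}\xspace}

\title{The optimal critical path of tiled QR factorization, to second order}
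\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work estimates the shortest critical path of a QR factorization of a matrix
of $p\times q$ tiles, $p\ge q\ge2$, in the model of Bouwmeester, Jacquelin, Langou
and Robert (triangle-on-triangle kernels, unbounded resources, free
communication). The leading term $22q$ was known for matrices that are not too
tall, and we determine the next one. There is a constant $\kappa$, with
$0.92\le\kappa\le0.97$, such that the optimum is $22q-6\kappa\sqrt q+o(\sqrt q)$
for square matrices, and $22q+6\kappa\sqrt p+o(\sqrt p)$ when $p/q$ tends to a
limit in $(1,6]$. For all bounded ratios $p/q$, the second term is given by the
free boundary of a single nonlinear diffusion. When $p/q\to\infty$ and
$\ln p=o(q)$, the optimum is $22q+(12+o(1))\sqrt{q\ln(p/q)}$. When $p/q$ is large
and $\ln(p/q)$ is at least of order $q$, an explicit equation gives it up to an
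additive constant. These results replace the bounds in the main theorem of
Bouwmeester et al., two of which do not hold as stated.
\end{abstract}

\section{Introduction}

A QR factorization writes an $m$-by-$n$ matrix $A$, $m\ge n$, as the product of a
matrix $Q$ with orthonormal columns and an upper triangular matrix $R$. It is the
standard tool for least squares problems and for orthogonalization, and its inputs
range from square to extremely tall. On multicore machines, $A$ is cut into
$p\times q$ square tiles, and the tiles under the diagonal are removed by unitary
transformations acting on two tile rows at a time~\cite{BLKD}. The choice of these
pairs of rows decides how much parallelism is available. We ask how short the
critical path can be made.

The question was first raised for Givens rotations, in a \emph{coarse-grain} model
where every elimination takes one step. For a $p\times k$ matrix with $p>k$, the
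ordering of Sameh and Kuck~\cite{SK} takes $p+k-2$ steps, and the \Fib ordering of
Modi and Clarke~\cite{MC} takes about $2k+\sqrt{2p}$. Cosnard, Muller and
Robert~\cite{CMR,CR} proved that the \Greedy ordering is optimal, and that it takes
$2k+o(k)$ steps if $p=o(k^2)$. For fixed $k$ it takes about
$\log_2p+(k-1)\log_2\log_2p$ steps; see~\cite{MC} and the account
in~\cite[Section~18.1]{DGHL}.

Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR} carried these orderings over
to tiles. Their Theorem~1 states the upper bounds $22q+6\lceil\sqrt{2p}\rceil$ for
\Fib and $22q+6\lceil\log_2p\rceil$ for \Greedy, and the lower bound $22q-30$ for
all algorithms. It concludes that both algorithms are asymptotically optimal on
wide ranges of shapes. Bouwmeester~\cite{B} later gave a translation from
coarse-grain to tiled time-steps, and proved that a variant of \Greedy called
\Grasap is optimal; see also~\cite{FLRD}. So an optimal algorithm is available, but
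to our knowledge only the leading term of its critical path has been determined
when $q$ grows. The last two bounds quoted above do not settle the matter, because
they conflict with the tables of~\cite{BJLR}. There, \Greedy takes $1452>1450$ time
units on $128\times64$ tiles, and $826<850$ time units on $40\times40$ tiles.

Let $\OPT(p,q)$ be the optimal critical path length, for $p\ge q\ge2$. Our main
result, Theorem~\ref{th.main}, gives matching upper and lower estimates for
$\OPT(p,q)-22q$. If $q\to\infty$ and $p/q$ stays bounded, then
\[
\OPT(p,q)=22q+6\min\bigl\{F(2q/p)\sqrt p,\ p-q-\kappa\sqrt p\bigr\}+o(\sqrt p).
\]
Here $F$ is a positive continuous function, which equals a constant
$\kappa\in[0.92,0.97]$ whenever $p\le6q$. The second term thus changes sign within
a window $p-q=O(\sqrt p)$. If $p/q$ exceeds an absolute constant, we locate
$\OPT(p,q)$ by an explicit equation, with an error $O(1+\sqrt{q/\ln(p/q)})$. We
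have no closed form for $\kappa$ or $F$; they are defined through a scaling limit.

\Greedy obeys a heat equation in which each value is rounded down. Without the
rounding one gets binomial coefficients, an approximation that goes back
to~\cite{MC}. The accumulated rounding is as large as the solution when $p$ and $q$
are proportional, and we show that it leads to the equation
$2U_\tau=\lfloor U_{\xi\xi}\rfloor$. The convergence proof follows the method of
Barles and Souganidis~\cite{BS}, which was applied to growth models in~\cite{CS}.
Testing against integer-valued functions of quadratic growth is an idea from the
work of Pegden and Smart on sandpiles~\cite{PS}. Our basic barrier is the
triangular profile of the \Fib ordering, and our lower bound for tall matrices
uses the cycle lemma of Dvoretzky and Motzkin~\cite{DM}.

Section~\ref{sec.QR} sets up the model. Section~\ref{sec.CP} analyzes the
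coarse-grain optimum and then derives the main theorem. Section~\ref{sec.num}
compares it with published critical paths, and Section~\ref{sec.concl} lists open
questions.

\section{The QR factorization algorithm}
\label{sec.QR}

We use the model of~\cite{BJLR}. The elimination $\elim(i,i',k)$ zeroes out tile
$(i,k)$, with row $i'$ as pivot.

\subsection{Kernels}

Eliminations are built from the triangle-on-triangle (TT) kernels of
Table~\ref{tab.kernels}. Every tile $(i,k)$ with $i\ge k$ is made triangular once,
before it takes part in an elimination of column $k$. Each factorization kernel
comes with one update for every $j>k$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Kernel & Action & Cost\\ \hline
$\GEQRT(i,k)$ & makes tile $(i,k)$ triangular & 4\\
$\UNMQR(i,k,j)$ & applies this transformation to tile $(i,j)$ & 6\\
$\TTQRT(i,i',k)$ & merges triangle $(i,k)$ into triangle $(i',k)$ & 2\\
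$\TTMQR(i,i',k,j)$ & applies this transformation to tiles $(i,j)$, $(i',j)$ & 6\\
\hline
\end{tabular}
\caption{TT kernels. For tiles of order $n_b$, one time unit is $n_b^3/3$ flops.}
\label{tab.kernels}
\end{table}

\subsection{Elimination lists}

A tiled algorithm is an ordered list with one elimination for each tile under the
diagonal. When $\elim(i,i',k)$ is reached, both rows $i$ and $i'$ must have exactly
$k-1$ leading zero tiles. For an elimination $e$, let $\dep(e)$ be one plus the
largest depth of an earlier elimination that shares a row with $e$, and let
$\dep(e)=1$ if there is none.

\subsection{Execution schemes}

An update waits for the factorization kernel whose transformation it applies.
Kernels that modify a common tile run in the order of the list. There is no other
constraint, and each kernel starts as early as it can. The completion time is the
critical path length, and $\OPT(p,q)$ is its minimum over all lists. The next lemma
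is a form of the translation in~\cite{B}; we prove it for completeness.

\begin{lemma}\label{lem.translate}
If $e$ is an elimination in a column $k<q$, all its \TTMQR updates end at time
$10k+6\,\dep(e)$.
\end{lemma}

\begin{proof}
We use induction along the list. Let $i$ be a row of $e$, and let $d$ be the depth
of the previous elimination involving $i$, with $d=0$ if there is none. We claim
that the triangle $(i,k)$ is available by time $10k+6d-6$, and that the tiles
$(i,j)$, $j>k$, become available at time $10k+6d$. If the previous elimination is
in column $k$, this follows from the induction hypothesis. Otherwise row $i$ enters
column $k$ at time $10(k-1)+6d$, and \GEQRT and \UNMQR add $4$ and $6$ units. The
larger value of $d$ for the two rows is $\dep(e)-1$. The \TTQRT of $e$ costs only
$2$, so the updates start at time $10k+6(\dep(e)-1)$.
\end{proof}

\section{Critical paths}
\label{sec.CP}

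Most of the work takes place in the coarse-grain model, and we return to tiles in
Section~\ref{sec.tiled}. We write $a_+=\max(a,0)$. The notation $a\asymp b$ means
that $a/b$ lies between two positive absolute constants.

\subsection{Coarse-grain algorithms}

A coarse-grain step performs eliminations on disjoint pairs of rows. Let $N_k(t)$
be the number of rows with fewer than $k$ leading zeros after $t$ steps. Thus
$N_0=0$, and $N_k(0)=p$ for $k\ge1$. At most half of the $N_k-N_{k-1}$ rows with
exactly $k-1$ zeros can gain a zero in one step, so
\begin{equation}\label{eq.N}
N_k(t+1)\ge\bigl\lceil\bigl(N_{k-1}(t)+N_k(t)\bigr)/2\bigr\rceil .
\end{equation}
\Greedy achieves equality, by zeroing out the lower half of each group of rows. The
right side is monotone, so \Greedy minimizes all the $N_k(t)$ at once. This is the
optimality result of~\cite{CMR,CR}. From now on $N_k$ refers to \Greedy.

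The number $E_k(t)=N_k(t)-k$ of entries that remain to be zeroed out in column $k$
satisfies
\[
E_k(t+1)=\bigl\lfloor\bigl(E_{k-1}(t)+E_k(t)\bigr)/2\bigr\rfloor .
\]
We use this recurrence for all $k\in\ZZ$, with $E_k(0)=0$ for $k\le0$ and
$E_k(0)=(p-k)_+$ for $k\ge1$. By induction, $0\le E_k(t)\le\min\{p,(p-k)_+\}$. For
$1\le k<p$, the count $E_k(t)$ is nonincreasing in $t$, and the optimal number of
steps for $k$ columns is
\[
T(p,k)=\min\{t:E_k(t)=0\}.
\]

\paragraph{A moving frame}
Put $y=2k-t$. We work on the integer points $(y,t)$ with $t\ge0$ and
$y\equiv t\pmod2$, and at such a point $k$ stands for $(y+t)/2$. A \emph{solution}
is an integer-valued function $f$ with
\begin{equation}\label{eq.rule}
f(y,t+1)=\bigl\lfloor\bigl(f(y-1,t)+f(y+1,t)\bigr)/2\bigr\rfloor .
\end{equation}
The points $(y\pm1,t)$ are the \emph{predecessors} of $(y,t+1)$. Define $u$ and $z$
by
\begin{equation}\label{eq.uz}
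u(y,t)=E_k(t),\qquad z(-y,t)=p-k-u(y,t).
\end{equation}
Both are solutions; for $z$, use $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. The
function $z$ is the mirror image of the number of zeros created so far. At time
$0$, both functions are at most $0$ for $y<0$, they lie in $[0,p]$ at $y=0$, and
they differ from $p\mathbf 1_{y>0}$ by at most $|y|/2$ for $y\ne0$.

Let $X_t$ be the sum of the first $t$ terms of a sequence of independent fair bits,
and let $S_t=t-2X_t$. Each rounding loses $0$ or $1/2$, so every solution satisfies
\begin{equation}\label{eq.heat}
\EE f(y+S_t,0)-t/2\le f(y,t)\le\EE f(y+S_t,0).
\end{equation}

\paragraph{Comparison}
Rule~\eqref{eq.rule} is monotone, and it commutes with adding an integer. Hence an
inequality between two solutions that holds on the bottom and the sides of a
rectangle (possibly unbounded) holds inside it. We shall compare $u$ and $z$ with
the solutions
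\begin{equation}\label{eq.explicit}
P(y)+j\,\frac{y^2+t}2,\qquad (k-t+n)_+,\qquad k-t+\min(k+n,n').
\end{equation}
Here $j,n,n'$ are integers, and $P:\ZZ\to\ZZ$ has all its second differences in
$\{0,1\}$. In each case the sum of the values at the two predecessors exceeds twice
the value at the point by $0$ or $1$, which is~\eqref{eq.rule}. An example of such
a $P$ is $\tri(y)=y_+(y_++1)/2$.

\begin{lemma}\label{lem.barrier}
Let $f$ be $u$ or $z$, and let $y_0<0$ and $s\ge0$ be integers. If
$f(y_0,t')\le s^2/2$ for all $t'\le t$, then $f(y,t')\le0$ for all $y\le y_0-s$ and
$t'\le t+s$.
\end{lemma}

\begin{proof}
It suffices to prove $f(y,t')\le\tri(y-y_0+s)$ on the region $y\le y_0$,
$t'\le t+y_0-y$. This holds for $t'=0$ and for $y=y_0$. All other points of the
region have both predecessors in it, and we conclude by induction.
\end{proof}

\subsection{Tall matrices}

For $t>2k$, put $\delta=\frac12-\frac kt$ and $B=\PP(X_t<k)$. The following bounds
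show that column $k$ is completed roughly when $\delta^2pB$ falls to $1$.

\begin{lemma}\label{lem.binomial}
Let $1\le k<p$, and let $t>2k$ be an integer. Then
$T(p,k)\le t+\lceil\sqrt{2pB}\,\rceil$. If $\delta^2(p-k)B>1$, then $T(p,k)>t$.
\end{lemma}

\begin{proof}
Let $y_0=2k-t$ and $a=2-y_0$. By~\eqref{eq.heat},
$u(y_0,t')\le p\,\PP(S_{t'}\ge a)$. When $t'$ increases by $2$, this probability
increases by $\frac14(\PP(S_{t'}=a-2)-\PP(S_{t'}=a))\ge0$, and it equals $B$ for
$t'=t$. Lemma~\ref{lem.barrier} with $s=\lceil\sqrt{2pB}\,\rceil$ gives
$E_k(t+s)=u(y_0-s,t+s)=0$.

For the lower bound, let $\theta=(1-\delta)/2$. Let $\mathcal E$ be the event that
$X_t<k$ and that $X_s<\theta s$ for all $1\le s\le t$. We first show
$\PP(\mathcal E)\ge\delta B$, by the argument of the cycle lemma. Take a word of
$t$ bits with $X_t<k$ and repeat it periodically. The walk $W_s=\theta s-X_s$ has
increments at most $1/2$, and gains more than $\theta t-k=\delta t/2$ per period.
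The same holds for $\min_{s'\ge s}W_{s'}$, which increases from $s$ to $s+1$ only
if $W_{s'}>W_s$ for all $s'>s$. So at least $\delta t$ of the $t$ cyclic shifts of
the word belong to $\mathcal E$, and the claim follows by averaging.

Let $\nu$ be the first $s\in\{1,\dots,t\}$ with $X_s\ge\theta s$, and let $\nu=t$
if there is none. Wald's identity gives
$\frac\delta2\EE\nu=\EE(X_\nu-\theta\nu)\le1$. By the recurrence,
$E_{k-X_s}(t-s)-s/2$ is a supermartingale for $0\le s\le t$. On $\mathcal E$ we
have $\nu=t$ and $E_{k-X_t}(0)\ge p-k$. Since all the counts are nonnegative,
optional stopping yields
\[
E_k(t)\ge(p-k)\PP(\mathcal E)-\tfrac12\EE\nu\ge\delta(p-k)B-1/\delta .
\]
This is positive under the hypothesis.
\end{proof}

To make the threshold explicit, put $L=\ln(p/k)$ and
\[
\psi(x)=k\ln\frac{2k}x+(x-k)\ln\frac{2(x-k)}x,\qquad
\Lambda=L+\frac12\ln L-\frac32\ln\Bigl(1+\frac Lk\Bigr).
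\]
The function $\psi$ increases from $0$ to $\infty$ on $[2k,\infty)$, and
$\Lambda=L+O(\ln L)$ for large $L$, uniformly in $k$. For such $L$, define
$x(p,k)>2k$ by
\begin{equation}\label{eq.x}
\psi\bigl(x(p,k)\bigr)=\Lambda .
\end{equation}

\begin{proposition}\label{prop.tall}
There is an absolute constant $\lambda_0$ such that, for all $k\ge1$ and
$p\ge\lambda_0k$,
\[
T(p,k)=x(p,k)+O\bigl(\sqrt{1+k/L}\bigr)\qquad\text{and}\qquad
T(p,k)-2k\asymp L+\sqrt{kL}.
\]
If $L\to\infty$ and $L=o(k)$, then $T(p,k)=2k+(2+o(1))\sqrt{kL}$.
\end{proposition}

\begin{proof}
For real $t>2k$, with $\delta$ as above, we have
\[
\psi(t)=t\sum_{j\ge1}\frac{(2\delta)^{2j}}{2j(2j-1)}\in[2\delta^2t,\,4\delta^2t],
\qquad \psi'(t)=\ln(1+2\delta)\in[\delta,1].
\]
Let $J$ be the interval on which $L/2\le\psi\le2L$, and let $\sigma=\sqrt{1+k/L}$.
On $J$ we have $L/8\le\delta^2t\le L$, hence $(t-2k)^2\asymp Lt$. Therefore
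\begin{equation}\label{eq.J}
t-2k\asymp L+\sqrt{kL},\qquad t\asymp k+L,\qquad\delta\asymp1/\sigma .
\end{equation}

Let $t\in J$ be an integer, assume $L\ge8$, and put $b_j=\PP(X_t=j)$. The ratio
$b_{j-1}/b_j=j/(t-j+1)$ is at most $1-2\delta$ for $j\le k$, so
$B\le b_{k-1}/(2\delta)$. If $\delta\le1/20$, this ratio is at least $1-10\delta$
for $k-1/\delta\le j\le k$, because $1/\delta\le\delta t$. If $\delta>1/20$, we
just use $B\ge b_{k-1}$. In both cases $B\asymp b_{k-1}/\delta$. Stirling's formula
gives $b_k\asymp k^{-1/2}e^{-\psi(t)}$, and $b_{k-1}\asymp(k/t)b_k$. Thus
\[
\delta^2pB\asymp\frac{p\sqrt{kL}}{(k+L)^{3/2}}\,e^{-\psi(t)}=e^{\Lambda-\psi(t)} .
\]
Fix an absolute constant $K>0$ such that $\delta^2pB>2$ whenever
$\psi(t)\le\Lambda-K$. If $\lambda_0$ is large, then $p-k\ge p/2$ and
$[\Lambda-K-1,\Lambda]\subset[L/2,2L]$. As $\psi'\le1$, some integer $t$ has
$\Lambda-K-1\le\psi(t)\le\Lambda-K$. For this $t$, Lemma~\ref{lem.binomial} gives
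$t<T(p,k)\le t+O(\sigma)$. Also $x(p,k)-t=O(\sigma)$, because $\psi'\ge\delta$.
With~\eqref{eq.J}, this proves the first two claims.

If $L\to\infty$ and $L=o(k)$, then $\delta\to0$ and $t\sim2k$. Hence
$L\sim\psi(t)\sim2\delta^2t\sim(t-2k)^2/(4k)$, while $\sigma=o(\sqrt{kL})$.
\end{proof}

\subsection{Proportional matrices}

When $p/k$ is bounded, an error of order $\sqrt k$ hides the term that we are
looking for. We therefore pass to the limit in~\eqref{eq.rule}, with $y=\xi\sqrt p$
and $t=\tau p$. Let $\tail$ be the upper tail of the standard normal law, and put
$G(\xi,\tau)=\tail(-\xi/\sqrt\tau)$.

We say that a $C^2$ function $\varphi$ \emph{touches} $V$ from above (below) at a
point if $V-\varphi$ has a local maximum (minimum) there. We use the following
consequence of~\cite[Lemma~3.1 and Theorem~3.2]{CIL}.

\begin{quote}
\emph{Theorem on sums.} Let $V$ be upper semicontinuous and $V'$ lower
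semicontinuous, both bounded, on a compact rectangle. Assume that $V-V'$ is
negative on the boundary and positive somewhere. Then there are interior points
$a,a'$, a vector $v$ and symmetric matrices $Y\le Y'$ with the following property.
The pair $(v,Y)$ is a limit of gradients and Hessians of functions touching $V$
from above, taken at touching points that tend to $a$. The pair $(v,Y')$ is such a
limit for functions touching $V'$ from below, at points that tend to $a'$.
\end{quote}

\begin{proposition}\label{prop.limit}
There is a continuous function $U\ge0$ on $\mathbb R\times(0,2)$ such that $u(y,t)$
and $z(y,t)$ are both $p\,U(y/\sqrt p,t/p)+o(p)$ as $p\to\infty$, uniformly for
$(y/\sqrt p,t/p)$ in compact subsets. The function $U$ is nondecreasing in $\xi$,
vanishes for $\xi\le-2$, and satisfies
\begin{equation}\label{eq.U}
G-\tau/2\le U\le G,\qquad U(0,\tau)=\frac12-\frac\tau4 .
\end{equation}
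\end{proposition}

\begin{proof}
Let $\Up(\xi,\tau)$ be the upper limit of $\max(u,z)/p$, and $\Um(\xi,\tau)$ the
lower limit of $\min(u,z)/p$, as $p\to\infty$ and $(y/\sqrt p,t/p)\to(\xi,\tau)$.
These functions are respectively upper and lower semicontinuous. From
\eqref{eq.heat}, the central limit theorem and~\eqref{eq.uz}, we get
\begin{equation}\label{eq.relaxed}
G-\tau/2\le\Um\le\Up\le G,\qquad \Up(\xi,\tau)+\Um(-\xi,\tau)=1-\tau/2 .
\end{equation}
We have $\Um\ge0$ because $0\le E_k\le p-k$ for $k\le p$. Both $u$ and $z$ are at
most $p$ on the line $y=-1$. By Lemma~\ref{lem.barrier} they are at most $0$ for
$y\le-1-\lceil\sqrt{2p}\,\rceil$, at all times. Hence $\Up=\Um=0$ for $\xi\le-2$,
and $\Up=\Um$ for $\xi\ge2$ by~\eqref{eq.relaxed}.

\textbf{The limit equation.} We claim that
\begin{equation}\label{eq.sub}
2\varphi_\tau\le\lfloor\varphi_{\xi\xi}\rfloor
\quad\text{wherever $\varphi$ touches $\Up$ from above.}
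\end{equation}
Suppose that $2\varphi_\tau>j=\lfloor\varphi_{\xi\xi}\rfloor$ at a touching point
$(\xi_0,\tau_0)$, where all derivatives are now evaluated. Choose $b$ with
$\varphi_{\xi\xi}<b<j+1$, and set
\[
H(\xi,\tau)=\Up(\xi_0,\tau_0)+\varphi_\xi\cdot(\xi-\xi_0)
+\tfrac b2(\xi-\xi_0)^2+\tfrac j2(\tau-\tau_0).
\]
By Taylor's formula, $\Up<H$ on the bottom and the sides of
$[\xi_0-\rho,\xi_0+\rho]\times[\tau_0-\rho,\tau_0]$ if $\rho$ is small. By
semicontinuity, there is $\eta>0$ such that $\Up\le H-2\eta$ on the bottom and the
sides of a slightly taller rectangle $\mathcal R$, which has $(\xi_0,\tau_0)$ in
its interior.

Write $H=g(\xi)+j(\xi^2+\tau)/2$, where $g$ is quadratic and $g''=b-j\in(0,1)$.
Define
\[
P(0)=\lfloor p\,g(0)\rfloor,\qquad
P(y+1)-P(y)=\bigl\lfloor\sqrt p\,g'(y/\sqrt p)\bigr\rfloor .
\]
The second differences of $P$ lie in $\{0,1\}$, so $h=P(y)+j(y^2+t)/2$ is a
solution. Moreover $h=pH(y/\sqrt p,t/p)+O(\sqrt p)$ for $y=O(\sqrt p)$. Scale
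$\mathcal R$ to the lattice and round its corners. For large $p$, compactness and
the definition of $\Up$ give $\max(u,z)\le h-\lceil\eta p\rceil$ on the bottom and
the sides. By comparison this holds inside, so $\Up\le H-\eta$ at
$(\xi_0,\tau_0)$. This contradiction proves~\eqref{eq.sub}. The identity
in~\eqref{eq.relaxed} turns~\eqref{eq.sub} into
\begin{equation}\label{eq.super}
2\varphi_\tau\ge\lceil\varphi_{\xi\xi}\rceil-1
\quad\text{wherever $\varphi$ touches $\Um$ from below.}
\end{equation}

\textbf{The two limits agree.} Suppose that $\Up>\Um$ somewhere. Put
$V=\Up+\varepsilon(\xi^2-4)-\varepsilon/(2-\tau)$ on
$[-2,2]\times[\varepsilon,2-\varepsilon]$. For small $\varepsilon>0$, the function
$V-\Um$ is positive somewhere. It is negative on the boundary, since $\Up-\Um$
vanishes at $\xi=\pm2$ and never exceeds $\tau/2$. Apply the theorem on sums with
$V'=\Um$, and let $\tau$ be the time coordinate of $a$. The floor is upper
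semicontinuous and the ceiling is lower semicontinuous, so \eqref{eq.sub}
and~\eqref{eq.super} pass to the limit. We obtain
\[
2v_2+\frac{2\varepsilon}{(2-\tau)^2}\le\lfloor Y_{11}-2\varepsilon\rfloor
\le\lceil Y'_{11}\rceil-1\le2v_2 ,
\]
where the middle inequality holds because $Y_{11}-2\varepsilon<Y'_{11}$. This is
absurd.

Hence $U=\Up=\Um$ is continuous, and the convergence is locally uniform. Relations
\eqref{eq.U} follow from~\eqref{eq.relaxed}. Finally, $N_{k+1}\ge N_k$ gives
$u(y+2,t)\ge u(y,t)-1$, so $U$ is nondecreasing in $\xi$.
\end{proof}

\paragraph{The free boundary}
For $0<\tau<2$ we have $U(0,\tau)>0$. So there is a number $F(\tau)\in(0,2]$ such
that
\[
U(\xi,\tau)>0\iff\xi>-F(\tau).
\]
We define $\kappa=\sup_{0<\tau<2}F(\tau)$ and set $F(2)=\kappa$. Where $U$
vanishes, Proposition~\ref{prop.limit} only says that $o(p)$ entries remain. Part
(a) of the next lemma shows that none remains a little further on.

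\begin{lemma}\label{lem.front}
(a) Let $a,h>0$ and $0<\tau_1\le2$, and assume
$\sup_{0<\tau<\tau_1}U(-a,\tau)<h^2/2$. For large $p$, both $u$ and $z$ are at most
$0$ when $y\le-(a+h)\sqrt p$ and $t\le\tau_1p$. If $\tau_1=2$, this holds for all
$t$. In particular $F(\tau_1)\le a+h$.

(b) The function $F$ is nondecreasing and continuous on $(0,2]$.
\end{lemma}

\begin{proof}
(a) Take $h'\in(0,h)$ that still satisfies the hypothesis. Let
$y_0=-\lceil a\sqrt p\,\rceil$, and let $f$ be $u$ or $z$. By~\eqref{eq.heat} and
Chebyshev's inequality, $f(y_0,t)\le t/a^2+\sqrt t$. By~\eqref{eq.uz},
$f(y_0,t)\le(p-t/2)_++|y_0|$. So $f(y_0,t)\le h'^2p/2$ for $t\le\varepsilon p$ and
for $t\ge(2-\varepsilon)p$, if $\varepsilon$ is small and $p$ is large.
Proposition~\ref{prop.limit} gives the same bound at the remaining times
$t\le\tau_1p$. Apply Lemma~\ref{lem.barrier} with $s=\lceil h'\sqrt p\,\rceil$.

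(b) Let $0<\tau_0<\tau_1<2$ and $0<a<F(\tau_0)$. Choose $\eta>0$ with
$\eta a<\min\{U(-a,\tau_0),U(0,\tau_1)\}$, and put $\alpha=\lfloor a\sqrt p\rfloor$.
For large $p$, the solution $\lfloor\eta\sqrt p\rfloor(y+\alpha)$ lies below $u$ on
the bottom and the sides of
$[-\alpha,0]\times[\lfloor\tau_0p\rfloor,\lceil\tau_1p\rceil]$, hence inside.
Therefore $U(\xi,\tau_1)\ge\eta(\xi+a)$ on $[-a,0]$, and $F(\tau_1)\ge a$. So $F$
is nondecreasing. It is left-continuous at $2$ by definition, and elsewhere because
$\{U>0\}$ is open. Finally, $U(-F(\tau_0),\tau)$ vanishes for $\tau\le\tau_0$ and
is continuous in $\tau$, so (a) gives right-continuity at $\tau_0$.
\end{proof}

\begin{proposition}\label{prop.prop}
Let $p\to\infty$, with $k<p$ and $2k/p\to\tau\in(0,2]$. Then
\[
T(p,k)=2k+\min\bigl\{F(\tau)\sqrt p,\ p-k-\kappa\sqrt p\bigr\}+o(\sqrt p).
\]
\end{proposition}

\begin{proof}
Assume first that $\tau<2$, so that the minimum is eventually its first term. If
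$0<a<F(\tau)$, then $E_k(2k+\lfloor a\sqrt p\rfloor)/p\to U(-a,\tau)>0$. If
$a>F(\tau)$, choose $\tau_1\in(\tau,2)$ with $F(\tau_1)<a$. Since $U$ vanishes at
$\xi=-F(\tau_1)$ up to time $\tau_1$, Lemma~\ref{lem.front}(a) gives
$E_k(2k+\lceil a\sqrt p\,\rceil)=0$ for large $p$. This settles the first case.

Now let $\tau=2$. Take $0<a<\kappa<a'$, and choose $\tau_0<2$ with $F(\tau_0)>a$.
Put $\alpha=\lfloor a\sqrt p\rfloor$, $\beta=\lceil a'\sqrt p\,\rceil$ and
$t_0=\lfloor\tau_0p\rfloor$. By Lemma~\ref{lem.front}(a) and
Proposition~\ref{prop.limit}, there is $\eta>0$ such that, for large $p$,
\begin{align}
u,z&\le0&&\text{for $y\le-\beta$ and all $t$,}\label{eq.out}\\
u,z&\ge\eta p\ge\alpha+\beta&&\text{for $-\alpha\le y\le\beta$ and $t=t_0$.}
\label{eq.in}
\end{align}

We make two comparisons, in which $k=(y+t)/2$ varies. By~\eqref{eq.explicit},
\[
g=(p+k-t-\alpha)_+=\bigl(p-k-(\alpha-y)\bigr)_+
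\]
is a solution. We have $u\le g$ at time $t_0$. For $y\ge\alpha$ this follows from
$u\le(p-k)_+$, and for $y\le-\beta$ from~\eqref{eq.out}. In between, \eqref{eq.in}
gives $p-k-u(y,t_0)=z(-y,t_0)\ge\alpha-y$. Hence $u\le g$ for all $t\ge t_0$.

The function
\[
g'=k-t+\min(k+\alpha,p-\beta)=\min\bigl\{y+\alpha,\ p-k-(\beta-y)\bigr\}
\]
is also a solution. At time $t_0$ we have $g'\le u$ for $y\le\beta$,
by~\eqref{eq.in} and $u\ge0$. On the line $y=\beta$ we have $g'\le p-k\le u$,
by~\eqref{eq.out} for $z$. Hence $g'\le u$ for all $y\le\beta$ and $t\ge t_0$.

Return to the given column $k$. At time $t=\min(2k+\alpha,p+k-\beta)-1$ we have
$g'=1$, $t\ge t_0$, and $y\le\beta$ since $k<p$. So $E_k(t)\ge1$. On the other
hand, $E_k(2k+\beta)=0$ by~\eqref{eq.out}, and $E_k(p+k-\alpha)=0$ because
$u\le g$. Altogether
\[
\min(\alpha,\,p-k-\beta)\le T(p,k)-2k\le\min(\beta,\,p-k-\alpha).
\]
Let $a$ and $a'$ tend to $\kappa$.
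\end{proof}

\paragraph{The constant}
We now show that the boundary stops moving early. The reason is that a dip of $U$
below a parabola $\Pi_c(\xi)=(\xi+c)_+^2/2$ fills up at rate at least $1/2$, as
long as $U$ exceeds the parabola further to the right.

\begin{lemma}\label{lem.fill}
Let $c,d,\tau_0>0$ and $\tau_0+2d<\tau_1<2$. Assume that
\begin{equation}\label{eq.dip}
\Pi_c(\xi)-U(\xi,\tau_0)\le d
\quad\text{for all $\xi\ge-c$ with $\Pi_c(\xi)\le1-\tau_0/2$.}
\end{equation}
If $F(\tau_1)<c$, then $c^2\ge1-\tau_1/2$ and $\kappa\le c$.
\end{lemma}

\begin{proof}
Put $t_i=\lfloor\tau_ip\rfloor$, $\gamma=\lfloor c\sqrt p\rfloor$,
$P(y)=(y+\gamma)(y+\gamma+1)/2$ and $w=u-P$. The second differences of $P$ equal
$1$, so $w$ obeys~\eqref{eq.rule} with a ceiling in place of the floor. It follows
that $w-k$ obeys~\eqref{eq.rule} itself. Thus every point with $t\ge1$ has a
predecessor where $w$ is at least as large, and a predecessor where $w-k$ is at
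most as large.

We claim that $U(\cdot,\tau_1)\le\Pi_c$. Otherwise $U-\Pi_c$ is positive at time
$\tau_1$ at some $\xi_1>-F(\tau_1)$, and it is negative at $-F(\tau_1)>-c$. For
large $p$ there are then points $-\gamma<y^-<y^+=O(\sqrt p)$ with
$w(y^-,t_1)<0<w(y^+,t_1)$. Follow predecessors back to time $t_0$, from $y^+$
without decreasing $w$, and from $y^-$ without increasing $w-k$. The index $k$ does
not increase along a backward path, so $w$ stays positive on the first path and
negative on the second. The paths cannot meet, and by parity they keep their order.
The second path cannot reach $y=-\gamma$, where $w=u\ge0$. Its endpoint $y'$ and
the endpoint $y''$ of the first path therefore satisfy $-\gamma<y'<y''$ and
\[
P(y')\le P(y'')<u(y'',t_0)\le p-t_0/2+\gamma/2 .
\]
Along a subsequence, $y'/\sqrt p$ tends to a point $\xi'$ in the range
of~\eqref{eq.dip}. On the second path $k$ has dropped by $(t_1-t_0)/2+O(\sqrt p)$,
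and $w$ has dropped at least as much. So
$\Pi_c(\xi')-U(\xi',\tau_0)\ge(\tau_1-\tau_0)/2>d$, a contradiction.

At $\xi=0$, the claim reads $1-\tau_1/2\le c^2$. It also gives
$u(y,t_1)\le\tri(y+\gamma)+\lceil\eta p\rceil$ for all $y$, for any $\eta>0$ and
large $p$. (Use $u=0$ for $y\le-2\sqrt p$, and $u\le p$ for $y\ge2\sqrt p$.) By
comparison this persists at later times. Hence $U(\cdot,\tau)\le\Pi_c$ for
$\tau_1\le\tau<2$, and $\kappa\le c$.
\end{proof}

\begin{proposition}\label{prop.kappa}
We have $0.92\le\kappa\le0.97$, and $F=\kappa$ on $[1/3,2]$.
\end{proposition}

\begin{proof}
We use the convexity of $\tail$ on $[0,\infty)$ and the following tabulated values,
each correct to within $10^{-5}$:
\begin{gather*}
\tail(0.25)=0.40129,\quad\tail(0.8)=0.21186,\quad
\tail(1.29)=0.09853,\quad\tail(1.3)=0.09680,\\
\tail{}'(0.8)=-0.28969,\quad\tail{}'(1.3)=-0.17137 .
\end{gather*}

\textbf{Upper bound.} The function $D(y,t)=\EE u(y+S_t,0)-u(y,t)$ is nonnegative,
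and it is at least the average of its values at the two predecessors. Fix
$\tau\in(0,2)$ and put $n=\lfloor\sqrt{\tau p}\rfloor$. By~\eqref{eq.U}, and since
$D\ge0$ at early times, $D(0,t)\ge t/4-o(p)$ uniformly for $t\le\tau p$. The
polynomial $((y+n)^2+t-\tau p)/4$ equals the average of its values at the
predecessors. On the rectangle $[-n,0]\times[0,\tau p]$, it is at most $0$ on the
bottom and the left side, and at most $t/4$ on the right side. It is therefore at
most $D+o(p)$ throughout. In the limit, with $s=\sqrt\tau$,
\[
U(-a,\tau)\le\tail(a/s)-(s-a)^2/4\qquad\text{for $0\le a\le s$.}
\]
Take $a=0.07$. If $s\le0.28$, then $U(-a,\tau)\le\tail(0.25)<0.404$
by~\eqref{eq.U}. If $s\ge0.28$, the chord of $\tail$ over $[0,0.25]$ gives
$\tail(a/s)\le0.5-0.0276/s$. Also $(s-a)^2/4\ge0.17s-0.0408$, the difference being
$(s-0.41)^2/4$. Hence
\[
U(-a,\tau)\le0.5408-2\sqrt{0.0276\cdot0.17}<0.404 .
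\]
As $0.404<0.9^2/2$, Lemma~\ref{lem.front}(a) gives $\kappa\le0.07+0.9$.

\textbf{The dip at time $\tau_0=0.1$.} Let $0.92\le c\le0.97$. For $\xi\le0$, the
bound $U\ge G-0.05$ and the tangents to $\tail$ at $1.3$ and $0.8$ give
\[
U(\xi,0.1)\ge\max\{0,\ 0.269+0.542\,\xi,\ 0.393+0.917\,\xi\}.
\]
On $[-c,0]$, the function $U(\cdot,0.1)$ thus lies above the broken line $\ell$
through $(-c,0)$, $(-0.49,0)$, $(-0.33,0.09)$ and $(0,0.39)$. The difference
$\Pi_c-\ell$ is convex on each piece, so it is largest at a vertex. Its maximum is
$0.09245$ for $c=0.92$, and at most $0.1152$ for $c\le0.97$.

The rest of the range in~\eqref{eq.dip} is $0\le\xi\le\sqrt{1.9}-c$. There
$\Pi_c-U$ is at most the convex function $\Pi_c(\xi)-0.95+\tail(\sqrt{10}\,\xi)$.
Its values at the two ends are at most $0.021$ and $\tail(1.29)<0.099$.
So~\eqref{eq.dip} holds with $d=0.099$ for $c=0.92$, and with $d=0.116$ for all
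$c\in[0.92,0.97]$.

\textbf{Conclusion.} Apply Lemma~\ref{lem.fill} with $c=0.92$ and $\tau_1=0.3$.
Since $0.92^2<0.85$, we get $\kappa\ge F(0.3)\ge0.92$. If we had $F(1/3)<\kappa$,
we could choose $c$ strictly between these two numbers, so that $0.92<c<0.97$. As
$0.1+2\cdot0.116<1/3$, the lemma would give $\kappa\le c$, a contradiction.
\end{proof}

\subsection{Tiled algorithms}
\label{sec.tiled}

We can now state the main result. Item (1) makes the reduction of~\cite{B} explicit
in the form that we need. Items (2) to (4) are the contribution of this paper.

\begin{theorem}\label{th.main}
Consider a matrix of $p\times q$ tiles, $p\ge q\ge2$, in the model of
Section~\ref{sec.QR}.
\begin{enumerate}
\item The optimum $\OPT(p,q)$ equals $10q+6T(p,q-1)-4$ if $p>q$, and
$10q+6T(p,q-1)-6$ if $p=q$. The critical path of \Greedy exceeds it by at most
$2\log_2\OPT(p,q)$.
\item If $q\to\infty$ and $p/q$ stays bounded, then
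\[
\OPT(p,q)=22q+6\min\bigl\{F(2q/p)\sqrt p,\ p-q-\kappa\sqrt p\bigr\}+o(\sqrt p).
\]
The function $F$ is positive, continuous and nondecreasing on $(0,2]$. It equals
$\kappa$ on $[1/3,2]$, and $0.92\le\kappa\le0.97$.
\item There is an absolute constant $\lambda_1$ such that, if $p\ge\lambda_1q$ and
$L=\ln(p/(q-1))$, then
\[
\OPT(p,q)=10q+6\,x(p,q-1)+O\bigl(\sqrt{1+q/L}\bigr),\qquad
\OPT(p,q)-22q\asymp L+\sqrt{qL},
\]
where $x$ is defined by~\eqref{eq.x} and the implied constants are absolute.
\item If $p/q\to\infty$ and $\ln p=o(q)$, then
$\OPT(p,q)=22q+(12+o(1))\sqrt{q\ln(p/q)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k=q-1$ and $T=T(p,k)$.

\textbf{Proof of (1).} For any list, running each elimination $e$ at step $\dep(e)$
is a coarse-grain schedule. So some elimination in column $k$ has depth at least
$T$. By Lemma~\ref{lem.translate}, the row that it zeroes out ends its \GEQRT in
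column $q$ no earlier than $t^*=10q+6T-6$. If $p>q$, this row still takes part in a
\TTQRT. This proves the lower bounds.

For the upper bounds, follow \Greedy in the first $k$ columns, as \Grasap does. A
row zeroed out in column $k$ at step $T-j$ has its triangle in column $q$ ready by
time $t^*-6j$, and all kernels of the earlier columns end before $t^*$. This
settles the case $p=q$.

Let $p>q$. From $E_k(t)\le2E_k(t+1)+1$, at most $2^{j+1}-1$ rows are zeroed out in
column $k$ at step $T-j$. Admit their triangles at time $t^*-6j$. Every $2$ time
units, merge the admitted triangles in pairs, with the upper row as pivot. The
number $n_j$ of triangles present just after the admission at time $t^*-6j$
satisfies
\[
n_j\le\lceil n_{j+1}/8\rceil+2^{j+1}-1,\qquad n_T=0 .
\]
By downward induction $n_j\le2^{j+2}$, and then $n_0\le2$. The factorization ends
by time $t^*+2$.

Now let \Greedy treat the last column as well. By induction on $s$, its
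eliminations of step $s$ in that column end by time $10q-4+6(s-1)$. So the steps up
to $T+1$ are over at time $\OPT(p,q)$. All triangles are ready by then, and each
further step costs at most $2$. By~\eqref{eq.N}, $p\,\PP(X_T<k)\le N_k(T)=k$.
Moreover $\PP(X_T=k)\le(T/k)\,\PP(X_T=k-1)$. Hence~\eqref{eq.heat} gives
$E_q(T)\le p\,\PP(X_T\le k)\le k+T$. At most $q+T\le\OPT(p,q)$ triangles remain
after step $T$, and they are merged in at most $\lceil\log_2(q+T)\rceil$ steps,
step $T+1$ included.

\textbf{Proof of (2).} By (1), $\OPT(p,q)-22q=6(T-2k)+O(1)$. Every sequence of
shapes with $q\to\infty$ and $p/q$ bounded has a subsequence along which $2q/p$
converges in $(0,2]$. On it, the formula follows from Proposition~\ref{prop.prop}
and the continuity of $F$. The properties of $F$ are given by
Lemma~\ref{lem.front} and Proposition~\ref{prop.kappa}.

\textbf{Proof of (3) and (4).} Combine (1) with Proposition~\ref{prop.tall}. Take
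$\lambda_1\ge\lambda_0$ so large that $L$ absorbs the additive constant in the
second estimate of (3).
\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item By (1), the expansions (2) and (4) also hold for the critical path of
\Greedy. By (2) and (3), when $q\to\infty$ we have $\OPT(p,q)\sim22q$ if and only
if $\ln p=o(q)$.
\item For $p=q$ the optimum is $22q-(6\kappa+o(1))\sqrt q$, so no lower bound of
the form $22q-O(1)$ holds. For $p=2q$ it is $22q+(6\kappa+o(1))\sqrt p$, so no
algorithm achieves $22q+O(\log p)$. The conclusions of~\cite{BJLR} on asymptotic
optimality are not affected.
\item The error in (3) is $O(1)$ as soon as $q=O(L)$. For fixed $q\ge2$, solving
\eqref{eq.x} gives $\OPT(p,q)=6\log_2p+6(q-2)\log_2\log_2p+O(1)$, in agreement
with the classical coarse-grain estimate.
\item Propositions~\ref{prop.tall} and~\ref{prop.prop} do not involve the kernel
costs, so they apply to scalar Givens orderings of the kind considered here. For an
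$n\times n$ matrix, the best one takes $2n-\kappa\sqrt n+o(\sqrt n)$ steps.
\end{enumerate}

\section{Numerical results}
\label{sec.num}

We ran no new experiment, and no proof depends on this section.
Table~\ref{tab.data} is obtained by subtracting $22q$ from the critical paths of
\Greedy published in~\cite{BJLR}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|rrrr|}
\hline
 & $q=16$ & $q=32$ & $q=64$ & $q=128$\\ \hline
$p=16$ & $-42$ & & & \\
$p=32$ & $8$ & $-54$ & & \\
$p=64$ & $22$ & $22$ & $-66$ & \\
$p=128$ & $44$ & $44$ & $44$ & $-84$\\ \hline
\end{tabular}
\caption{Critical path length of \Greedy minus $22q$.}
\label{tab.data}
\end{table}

The features of Theorem~\ref{th.main}(2) are already visible. The excess is
negative for square matrices, and elsewhere it depends on $p$ alone. For $p=128$,
correcting by the additive constants of item (1) gives
$(44+16)/(6\sqrt p)\approx0.88$ and $(84-18)/(6\sqrt p)\approx0.97$, to be compared
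with $\kappa$. For $p=40$, the published excess is $14$ or $16$ for all
$4\le q\le29$. It then drops by $6$ per column up to $q=39$. The theorem places
this change of slope at $p-q=2\kappa\sqrt p\approx12$.

\section{Conclusion}
\label{sec.concl}

For TT kernels and unbounded resources, we have found the second term of the
optimal critical path of tiled QR factorization when $q\to\infty$ and $\ln p=o(q)$.
For matrices so tall that $\ln(p/q)$ is large and at least of order $q$, we have
found the critical path up to an additive constant. In the proportional case, the
answer is governed by the rounding that occurs whenever an odd number of rows must
be paired.

Three questions remain open. We do not know whether $\kappa$ has a closed form. The
error $o(\sqrt p)$ in Theorem~\ref{th.main}(2) comes with no rate, and it may well
be bounded. Finally, it would be useful to know how many processors are needed to
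attain the second-order term.

\end{document}
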